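\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,float,cite}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\ey}{\varepsilon_{y}}
\newcommand{\ev}{\varepsilon_{v}}
\newcommand{\p}{{\rm p}}

\begin{document}

\title{Guaranteed Performance SLAM with Known Attitude and Bounded Noise: Observer Memory and the Erd\H{o}s Girth Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Observers for Simultaneous Localization and Mapping (SLAM) are expected to keep their errors within guaranteed bounds while storing little more than the map. This work determines how far the two aims are compatible. The attitude is supplied exactly by an inertial measurement unit (IMU), the measured velocity has an unknown bounded constant bias, the noise is bounded componentwise, and $n$ labeled landmarks are sighted on an arbitrary schedule. An observer is called $\kappa$-optimal if, at all times, every linear combination of its relative position and bias errors is within $\kappa$ times the best bound that any estimator can guarantee. For large $n$, no factor below $2$ is attainable. For fixed $\kappa\in(2k,2k+2)$ and missions of polynomial size, the least memory equals, up to an $O(\log n)$ factor, the largest number of edges of an $n$-vertex graph of girth at least $2k+2$. It is $\Theta(n^{2})$, $\Theta(n^{3/2})$, $\Theta(n^{4/3})$, and $\Theta(n^{6/5})$ bits for $\kappa$ in $(2,4)$, $(4,6)$, $(6,8)$, and $(10,12)$, respectively. The upper bounds come from an explicit nonlinear observer whose number of registers is independent of the mission length. Continuous observers of order $O(n)$, and linear filters of any order, lose a factor $\Omega(\log n)$.
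\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ vehicle} that moves through an unknown environment without absolute positioning has to build a map and locate itself in it. This is the Simultaneous Localization and Mapping (SLAM) problem. When safety depends on the result, one needs error bounds that hold at every instant and for every admissible disturbance.

Gaussian filters such as the Kalman filter carry a covariance matrix whose size is quadratic in the number $n$ of landmarks. Geometric nonlinear observers \cite{mahony,zlotnik} carry only $O(n)$ states. Hashim and Eltoukhy \cite{hashim} combined an observer of the second kind with prescribed performance functions \cite{bech}. Their design fuses landmark and inertial measurement unit (IMU) data, compensates for velocity bias, and confines the errors to boundaries chosen by the user. Its analysis assumes noise-free measurements and permanently visible landmarks. Two questions arise when these assumptions are dropped. Which boundaries can be prescribed, and how large must an observer be to enforce them? The second question is a worst-case form of Frese's demand for near-optimal map quality with linear storage \cite{frese}.

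Guaranteed error bounds for SLAM have been obtained by set-membership methods \cite{dimarco,jaulin,zeng} and by moving horizon estimation \cite{trisovic}. These works do not determine the memory needed to come within a given factor of the best guarantee. An estimate that fits all past data is within a factor $2$ \cite{milanese}, but the data grow with time. General streaming methods for $\ell_{\infty}$ regression keep a nearly linear number of measurements and lose a factor of roughly $\sqrt{n}$ \cite{woodruff}.

The closest mathematical precedents concern graph spanners. Girth controls the size of greedy spanners \cite{althofer} and gives lower bounds for distance oracles \cite{thorup}. A weighted $(2k-1+\epsilon)$-spanner can be maintained in one pass with $O(\epsilon^{-1}n^{1+1/k}\log n)$ words \cite{jin}. Fitting a map to such a spanner certifies an error factor of about $4k-2$, whereas the correct threshold will be shown to be $2k$. For $k=2$, an offline counterpart of this improvement is the one-sided estimate for roundtrip spanners in \cite[Lemma 4.2]{harbuzova}.

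This work answers both questions for known attitude, componentwise bounded noise, bounded bias, and arbitrary visibility. Let $\gamma_{k}(n)$ be the largest number of edges of an $n$-vertex graph with no cycle shorter than $2k+2$. The contributions are as follows:
\begin{enumerate}
\item[1)] For fixed $\kappa>2k$, a nonlinear observer keeps all relative position and bias errors within $\kappa$ times the narrowest achievable boundaries. It stores $O(\gamma_{k}(n))$ integers, however long the mission and the sensor outages are.
\item[2)] For fixed $\kappa<2k+2$, every observer with this guarantee needs $\Omega(\gamma_{k}(n))$ bits, or $\Omega(\gamma_{k}(n))$ real states if it is continuous. On missions of polynomial size the bit bounds agree up to a constant for $k=1,2,3,5$, and up to a logarithm for all $k$. The memory exponent is thus a staircase in $\kappa$, and finding the remaining steps is equivalent to finding the exponents in the Erd\H{o}s girth problem.
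\item[3)] Continuous observers of order $O(n)$, and linear filters of any order, have $\kappa=\Omega(\log n)$.
\end{enumerate}
Two ideas drive the upper bound. Measurements are selected by their values as well as by their place in the graph, which reaches the threshold $2k$. A short hierarchy of tightened boundaries then lets old measurements be forgotten without accumulating error.

The paper has six sections. Section \ref{sec:prelim} collects notation and facts on girth. Section \ref{sec:problem} states the problem. Section \ref{sec:design} constructs the observer. Section \ref{sec:limits} proves the lower bounds and the resulting memory law. Section \ref{sec:concl} concludes.

\section{Preliminaries of Graph Girth\label{sec:prelim}}

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_{\infty}$, the rotation group is $\mathbb{SO}(3)$, and $\mathbf{e}_{1}=[1,0,0]^{\top}$. The girth of a graph is the length of its shortest cycle, and two parallel edges count as a cycle of length $2$.

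For fixed $k\geq1$, the Moore bound gives $\gamma_{k}(n)=O(n^{1+1/k})$. The Erd\H{o}s girth conjecture asserts that this order is attained. It is known to hold for $k=1,2,3,5$ \cite{wenger,thorup}. We also use the following theorem of Morris and Saxton \cite{morris}: for fixed $k\geq2$, there are at most $2^{O(n^{1+1/k})}$ simple graphs on $n$ labeled vertices with no cycle of length $2k$. For $k=1$ this bound is trivial.

\begin{lem}\label{lem:girth}
The function $\gamma_{k}$ is nondecreasing and superadditive. For $N\geq n\geq2$,
\begin{equation}
\gamma_{k}(N)\leq2(N/n)^{2}\gamma_{k}(n),\qquad\gamma_{k}(n)\geq\tfrac{1}{12}n^{1+\frac{1}{2k}}.\label{eq:girth}
\end{equation}
\end{lem}
\begin{proof}
Disjoint unions give the first claim. A random $n$-subset of $N$ vertices retains each edge with probability $n(n-1)/(N(N-1))$, which gives the first inequality.

Let $d=\lfloor(n/2)^{1/(2k)}\rfloor$, and take an edge-maximal graph with degrees at most $d$ and girth at least $2k+2$. Any two vertices of degree below $d$ are within distance $2k$. Hence there are at most $\sum_{a=0}^{2k}(d-1)^{a}\leq d^{2k}\leq n/2$ such vertices. The graph therefore has at least $nd/4\geq(n/8)(n/2)^{1/(2k)}$ edges.
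\end{proof}

\section{SLAM Problem\label{sec:problem}}

\subsection{Kinematics and Available Measurements}

The attitude $R\in\mathbb{SO}(3)$, the position $P\in\mathbb{R}^{3}$, and the landmarks $\p_{1},\ldots,\p_{n}\in\mathbb{R}^{3}$, $n\geq2$, obey
\[
\dot{R}=R[\Omega]_{\times},\qquad\dot{P}=RV,\qquad\dot{\p}_{i}=0,
\]
where $\Omega$ and $V$ are the body-frame velocities and $[\Omega]_{\times}$ is the cross-product matrix. As in \cite{hashim}, the IMU measures two known non-collinear directions without noise. These determine $R$, so the gyroscope and its bias play no further role.

Landmarks are sighted at instants $0\leq t_{1}\leq t_{2}\leq\cdots$, finitely many in each bounded interval. Sighting $s$ concerns the landmark with known label $i_{s}$. The measurements are
\begin{equation}
\begin{aligned}
V_{m} & =V+b_{V}+n_{V},\\
y_{s} & =R(t_{s})^{\top}(\p_{i_{s}}-P(t_{s}))+n_{s}.
\end{aligned}\label{eq:meas}
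\end{equation}

\begin{assum}\label{as:noise}
The bias $b_{V}$ is constant. For known constants $\ey,\ev>0$ and $B\geq0$,
\[
\|R(t_{s})n_{s}\|_{\infty}\leq\ey,\quad\|Rn_{V}\|_{\infty}\leq\ev,\quad\|b_{V}\|_{\infty}\leq B.
\]
The schedule $(t_{s},i_{s})$ is arbitrary and carries no information about positions. No prior bound on positions is given.
\end{assum}

For a given attitude history and schedule, a \emph{scenario} is a map, a trajectory, a bias, and noise signals that satisfy Assumption \ref{as:noise}. A \emph{mission} consists of an attitude history, a schedule, and a scenario. It has \emph{size} $\Lambda\geq n$ if its duration, $\|V_{m}\|$, and all $\|y_{s}\|$ are at most $\Lambda$.

\subsection{Error Criteria}

A common translation is unobservable, so the quantity to be estimated is
\[
\theta(t)=(\p_{1}-P(t),\ldots,\p_{n}-P(t),b_{V})\in\mathbb{R}^{3n+3}.
\]
Fix the attitude history and the schedule on $[0,t]$. Call a scenario \emph{null} if it produces $V_{m}=0$ and $y_{s}=0$ throughout. The values of $\theta(t)$ in null scenarios form a symmetric convex set $\mathcal{K}(t)$. For $c\in\mathbb{R}^{3n+3}$, define
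\begin{equation}
\xi_{c}(t)=\sup\{c^{\top}\theta:\theta\in\mathcal{K}(t)\}\in[0,\infty].\label{eq:xi}
\end{equation}
By a classical argument \cite{milanese}, this is the narrowest boundary that can be prescribed for the error in $c^{\top}\theta$. No estimator can distinguish a null scenario from its negative, so none guarantees less. Conversely, half the difference of two scenarios with equal measurements is null. Thus the midpoint of the feasible values of $c^{\top}\theta$ has error at most $\xi_{c}(t)$ whenever this is finite.

\begin{defn}
An observer is \emph{$\kappa$-optimal} if, on every mission, its estimate satisfies
\begin{equation}
|c^{\top}(\hat{\theta}(t)-\theta(t))|\leq\kappa\,\xi_{c}(t)\quad\text{for all }c\text{ and }t.\label{eq:opt}
\end{equation}
\end{defn}

Such an observer obeys all prescribed boundaries lying above $\kappa\xi_{c}$ at once, in both the transient and the steady state.

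\subsection{Observer Memory}

The inputs of an observer are the measurements, the clock, and the dead-reckoning integrals
\[
q(t)=\int_{0}^{t}RV_{m}\,dt',\qquad A(t)=\int_{0}^{t}R\,dt'.
\]
The thirteen numbers $t,q,A$ are not counted as memory. An observer is deterministic and has a state $\chi$ with a fixed initial value. For $t'>t$, the state $\chi(t')$ is determined by $\chi(t)$ and the inputs on $(t,t']$. The estimate is a function of the present state and inputs. Temporary workspace for an update is not counted.

An observer is \emph{digital with $d$ bits} if $\chi$ takes at most $2^{d}$ values. It is \emph{continuous of order $d$} if $\chi\in\mathbb{R}^{d}$ and $\chi(t')$ depends continuously on the values and instants of the sightings in $(t,t')$, as long as these instants remain distinct. Lipschitz differential equations with continuous jumps at the sightings are of this type.

Let $\mathcal{M}(n,\kappa)$ be the least number of bits of a digital observer that satisfies \eqref{eq:opt} on all missions of size $n^{3}$. Any larger fixed power of $n$ would give the same results.

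\section{Nonlinear Observer Design with Guaranteed Performance\label{sec:design}}

Fix an integer $k\geq1$ and $\kappa\in(2k,2k+2)$. Define
\begin{equation}
\begin{gathered}
\eta=\frac{\kappa-2k}{40k}<\frac{1}{20},\qquad\Gamma=\lceil n^{1/(4k)}\rceil\geq2,\\
H=8k+\lceil\log_{2}(3/\eta)\rceil,\qquad\delta=\eta/H.
\end{gathered}\label{eq:param}
\end{equation}

\subsection{Systematic Selection of Measurements}

The core of the observer is a scalar \emph{selector}. It receives a stream of constraints
\begin{equation}
|x_{j}-x_{i}-z|\leq w,\qquad w>0,\label{eq:constraint}
\end{equation}
on an unknown $x\in\mathbb{R}^{n}$, where $i=j$ is allowed. For such a constraint $e$, write $i_{e}=i$ and $j_{e}=j$. Its \emph{class} $W_{e}$ is the smallest integer power of $1+\eta$ that is at least $(1+\eta)w$. Let $\bar{z}_{e}$ be a multiple of $\eta W_{e}$ nearest to $z$, and set
\[
r_{e}(x)=x_{j}-x_{i}-\bar{z}_{e}.
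\]
The selector holds a list $S$, initially empty. Each $e\in S$ has an integer \emph{rank} $h_{e}\geq0$. The list defines the polyhedron
\begin{equation}
Q=\{x:|r_{e}(x)|\leq(1+2\eta-\delta h_{e})W_{e}\ \ \forall e\in S\}.\label{eq:Q}
\end{equation}
An arriving constraint $e$ is processed as follows.
\begin{enumerate}
\item[S1)] \emph{Admit.} If $|r_{e}|\leq(2k-1)(1+3\eta)W_{e}$ everywhere on $Q$, discard $e$. Otherwise add it to $S$ with rank $0$. Stop permanently if the system
\begin{equation}
|r_{f}(x)|\leq W_{f}\quad\forall f\in S\label{eq:core}
\end{equation}
has no solution.
\item[S2)] \emph{Prune.} Delete every member of $S$ whose inequality in \eqref{eq:Q} is strict everywhere on $Q$.
\item[S3)] \emph{Promote.} Look for $\Gamma$ members of $S$ of equal rank and equal class $W$, one of which, $f$, satisfies $|r_{f'}-r_{f}|\leq\delta W/2$ on $Q$ for all $f'$ among them. If they exist, increase $h_{f}$ by one and return to S2.
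\end{enumerate}
All the tests reduce to linear programs. Ties are broken by a fixed rule.

\begin{prop}\label{prop:select}
The selector does not stop if the constraints \eqref{eq:constraint} received so far have a common solution. As long as it has not stopped, the following hold:
\begin{enumerate}
\item[(i)] Each update terminates, all ranks are at most $H$, and $Q$ is nonempty and never grows.
\item[(ii)] Every $x\in Q$ satisfies every constraint received so far with $w$ replaced by $(2k-1)(1+\eta)^{6}w$.
\item[(iii)] View $e$ as an edge from $i_{e}^{-}$ to $j_{e}^{+}$ between two copies of $\{1,\ldots,n\}$. The constraints of any one class that were ever admitted split into at most $3/\eta$ graphs of girth at least $2k+2$.
\end{enumerate}
\end{prop}
\begin{proof}
A solution of \eqref{eq:constraint} has $|r_{e}|\leq W_{e}/(1+\eta)+\eta W_{e}/2\leq W_{e}$. This proves the first claim.

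Suppose that no rank has yet exceeded $H$. The factor in \eqref{eq:Q} is then at least $1+\eta$, so any solution $x^{*}$ of \eqref{eq:core} lies in $Q$. Steps S1 and S3 cannot enlarge $Q$. Step S2 leaves $Q$ unchanged. Otherwise, the segment from $x^{*}$ to a new point would leave the old polyhedron at a point where a deleted inequality is tight. Hence every admitted constraint satisfies
\begin{equation}
|r_{e}|\leq(1+2\eta)W_{e}\label{eq:persist}
\end{equation}
on all later polyhedra, even after its deletion.

Split the admitted constraints of class $W$ according to an interval of length $\eta$ containing $r_{e}(x^{*})/W$. By \eqref{eq:persist}, at most $3/\eta$ intervals are needed. Suppose one part contains a cycle $e_{1},\ldots,e_{2l}$ with $1\leq l\leq k$. In the sum $\sum_{a}(-1)^{a}r_{e_{a}}(x)$ all variables cancel. Evaluation at $x^{*}$ shows that this constant has absolute value at most $l\eta W$. When the last edge $e$ of the cycle arrived, \eqref{eq:persist} therefore gave
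\begin{align*}
|r_{e}| & \leq(2l-1)(1+2\eta)W+l\eta W\\
 & \leq(2k-1)(1+3\eta)W
\end{align*}
on $Q$. That edge would have been discarded. The graphs are bipartite, so (iii) follows. In particular, at most $3n^{2}/\eta\leq\Gamma^{H}$ constraints of each class have been admitted.

After $f$ is promoted from rank $h$, each of the other $\Gamma-1$ constraints satisfies $|r_{f'}|\leq(1+2\eta-\delta h-\delta/2)W$ on $Q$, and is pruned. Thus updates terminate. Let each constraint initially own itself, and let $f$ inherit everything owned by these $\Gamma-1$ constraints. Distinct members of $S$ own disjoint sets. A constraint of rank $h$ therefore owns at least $\Gamma^{h}$ admitted constraints of its class. It follows that the next promotion cannot create rank $H+1$. By induction, (i) and (iii) always hold.

Finally, each constraint received satisfies $|r_{e}|\leq(2k-1)(1+3\eta)W_{e}$ on all later polyhedra. Since $|z-\bar{z}_{e}|\leq\eta W_{e}/2$ and $W_{e}\leq(1+\eta)^{2}w$, this gives (ii).
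\end{proof}

Part (iii) bounds each class, but the number of classes grows with the length of the outages. The next result removes this dependence. Its first step, grouping well-separated classes, is customary for weighted spanners \cite{miller}.

\begin{prop}\label{prop:size}
After each completed update, $S$ splits into ${\rm poly}(k/\eta)$ groups with the following property. For each group there are sets $X_{W}\subseteq\{1,\ldots,n\}$, indexed by the classes, with $\sum_{W}|X_{W}|\leq4kn$. All but at most $4\Gamma^{2}n$ members $e$ of the group have both endpoints in $X_{W_{e}}$. Consequently,
\[
|S|\leq{\rm poly}(k/\eta)\,\gamma_{k}(n).
\]
\end{prop}
\begin{proof}
Let $x^{*}$ solve \eqref{eq:core}. Define a pseudometric, possibly with infinite values, by
\[
\rho(i,j)=\sup_{x\in Q}|(x_{j}-x_{i})-(x_{j}^{*}-x_{i}^{*})|.
\]
Denote its closed balls by $\mathbb{B}(v,r)$. For $e\in S$,
\begin{equation}
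\eta W_{e}\leq\rho(i_{e},j_{e})\leq3W_{e}.\label{eq:length}
\end{equation}
The upper bound follows from \eqref{eq:Q}. If the lower bound failed, then $|r_{e}|<(1+\eta)W_{e}$ on $Q$, and $e$ would have been pruned.

Let $L=\lceil\log_{1+\eta}(320/\delta)\rceil$. Group the members of $S$ by their rank, by an interval of length $\delta/4$ containing $r_{e}(x^{*})/W_{e}$, and by $\log_{1+\eta}W_{e}$ modulo $L$. There are at most $(H+1)\lceil8/\delta\rceil L={\rm poly}(k/\eta)$ groups. Fix one of them, and write $\sigma=\sigma_{W}=\delta W/8$. If $W<W'$ are two of its classes, then
\begin{equation}
10W\leq\sigma_{W'}/4.\label{eq:sep}
\end{equation}
Call two members $e,f$ of class $W$ \emph{close} if $\rho(i_{e},i_{f})\leq\sigma$ and $\rho(j_{e},j_{f})\leq\sigma$. In that case $|r_{e}-r_{f}|\leq\delta W/4+2\sigma=\delta W/2$ on $Q$. Since S3 does not apply, each member is close to fewer than $\Gamma$ members, itself included.

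\emph{Step 1: growth of balls.} For each class of the group, put
\[
X_{W}=\{v:|\mathbb{B}(v,10W)|>\Gamma\,|\mathbb{B}(v,\sigma/2)|\}.
\]
By \eqref{eq:sep} and $\Gamma^{4k}\geq n$, each $v$ lies in at most $4k$ of these sets. Hence $\sum_{W}|X_{W}|\leq4kn$.

\emph{Step 2: the exceptional members.} Let $N_{W}$ be a maximal subset of the endpoints of the members of class $W$ with pairwise distances above $\sigma/2$. Among the members of class $W$ with $j_{e}\notin X_{W}$, choose a maximal family $F$ of which no two are close. Assign each $f\in F$ to a point $a\in N_{W}$ with $\rho(a,i_{f})\leq\sigma/2$.

Consider the members assigned to one point $a$. Their endpoints $i_{f}$ are within $\sigma$ of each other, so their endpoints $j_{f}$ are more than $\sigma$ apart. The balls $\mathbb{B}(j_{f},\sigma/2)$ are therefore disjoint. By \eqref{eq:length},
\[
\mathbb{B}(j_{f},\sigma/2)\subseteq\mathbb{B}(a,4W)\subseteq\mathbb{B}(j_{f},10W).
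\]
Since $j_{f}\notin X_{W}$, each of the disjoint balls contains at least a fraction $1/\Gamma$ of $\mathbb{B}(a,4W)$. Thus $|F|\leq\Gamma|N_{W}|$. By maximality of $F$, at most $\Gamma^{2}|N_{W}|$ members of class $W$ have $j_{e}\notin X_{W}$. The same bound holds for $i_{e}\notin X_{W}$.

\emph{Step 3: summation over classes.} Let $\pi(r)$ be the largest size of a set with pairwise distances above $r$. We claim that
\begin{equation}
\pi(\sigma/4)\geq\pi(10W)+|N_{W}|/2.\label{eq:pack}
\end{equation}
Let $Z$ attain $\pi(10W)$, and let $N_{0}$ consist of the points of $N_{W}$ within $\sigma/4$ of $Z$. Distinct points of $N_{0}$ are near distinct points of $Z$, so they are more than $8W$ apart. By \eqref{eq:length} and $\sigma/2<\eta W$, each $a\in N_{0}$ has a partner in $N_{W}\setminus\{a\}$ within distance $4W$. These partners are distinct and lie outside $N_{0}$. Hence $|N_{W}\setminus N_{0}|\geq|N_{W}|/2$. The set $Z\cup(N_{W}\setminus N_{0})$ proves \eqref{eq:pack}.

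By \eqref{eq:sep}, the inequalities \eqref{eq:pack} telescope to $\sum_{W}|N_{W}|\leq2n$. So the group has at most $4\Gamma^{2}n$ exceptional members, and $4\Gamma^{2}n\leq192\gamma_{k}(n)$ by \eqref{eq:girth}. By Proposition \ref{prop:select}(iii) and Lemma \ref{lem:girth}, the other members number at most
\[
\frac{3}{\eta}\sum_{W}\gamma_{k}(2|X_{W}|)\leq\frac{3}{\eta}\gamma_{k}(8kn)\leq\frac{384k^{2}}{\eta}\gamma_{k}(n).\qedhere
\]
\end{proof}

\subsection{Nonlinear Observer Design}

Set $\mu=(2k-1)(1+\eta)^{8}$. Choose a grid $\mathcal{G}\subset[-B,B]^{3}$ that comes within Euclidean distance $\eta\ev$ of every admissible bias. At most $(1+2B/(\eta\ev))^{3}$ points are needed. The observer runs one selector for each $\hat{b}\in\mathcal{G}$ and each inertial coordinate. The formulas below are read in that coordinate.

For sighting $s$, compute
\begin{equation}
\zeta_{s}=R(t_{s})y_{s}+q(t_{s})-A(t_{s})\hat{b}.\label{eq:zeta}
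\end{equation}
Round $\zeta_{s}$ down to a multiple $\bar{\zeta}_{s}$ of $\eta\ey$. Round $t_{s}$ down to a multiple $\bar{t}_{s}$ of $\eta\ey/\ev$. For each landmark already sighted, retain two of its past sightings, called \emph{anchors}. The first maximizes $\bar{\zeta}_{l}+\mu\ev\bar{t}_{l}$, and the second minimizes $\bar{\zeta}_{l}-\mu\ev\bar{t}_{l}$. Write
\[
u_{s}(x)=x_{i_{s}}-\bar{\zeta}_{s},\qquad d_{ls}=2\ey+\ev|\bar{t}_{s}-\bar{t}_{l}|.
\]
When sighting $s$ arrives, send the constraint
\begin{equation}
|u_{s}(x)-u_{l}(x)|\leq(1+\eta)^{2}d_{ls}\label{eq:feed}
\end{equation}
to the selector for every anchor $l$. Then update the anchors.

To form the estimate at time $t$, choose $\hat{b}$ whose three selectors have not stopped. In each coordinate choose $\hat{x}\in Q$, and set
\begin{equation}
\begin{cases}
\hat{\p}_{i}=\hat{x}_{i},\qquad\hat{b}_{V}=\hat{b},\\
\hat{D}(t)=\min_{l}\{u_{l}(\hat{x})+\mu\ey+\mu\ev|t-\bar{t}_{l}|\},\\
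\hat{P}(t)=\hat{D}(t)+q(t)-A(t)\hat{b}.
\end{cases}\label{eq:observer}
\end{equation}
The minimum is over the anchors, and $\hat{D}=0$ before the first sighting.

\begin{thm}\label{thm:upper}
Let the attitude be known, let Assumption \ref{as:noise} hold, and let $2k<\kappa<2k+2$. Then:
\begin{enumerate}
\item[1)] The observer \eqref{eq:observer} is well defined and $\kappa$-optimal.
\item[2)] At all times it stores at most $(1+B/\ev)^{3}\,{\rm poly}(k/\eta)\,\gamma_{k}(n)$ integers.
\item[3)] On missions of size $\Lambda$, its state can be stored in
\[
O\big(\min\{\gamma_{k}(n)\log\Lambda,\ n^{1+\frac{1}{k}}+n^{1+\frac{1}{2k}}\log\Lambda\}\big)
\]
bits. The constant depends only on $\kappa,\ey,\ev,B$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\hat{b}\in\mathcal{G}$ with $\|\hat{b}-b_{V}\|\leq\eta\ev$, and put $D=P-q+A\hat{b}$. From \eqref{eq:meas},
\begin{equation}
\begin{aligned}
\dot{D} & =R(\hat{b}-b_{V})-Rn_{V},\\
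\p_{i_{s}}-\zeta_{s}-D(t_{s}) & =-R(t_{s})n_{s}.
\end{aligned}\label{eq:drift}
\end{equation}
Each coordinate of $D$ is thus $(1+\eta)\ev$-Lipschitz. At the true map, rounding gives
\[
|u_{s}-D(\bar{t}_{s})|\leq\ey+\eta\ey+(1+\eta)\eta\ey=(1+\eta)^{2}\ey.
\]
The true map therefore satisfies all the constraints \eqref{eq:feed}. By Proposition \ref{prop:select}, these three selectors never stop, so the estimate exists.

Now let $\hat{b}$ and $\hat{x}$ be the choices actually made at time $t$. We claim that any two sightings $l<s$ up to time $t$ satisfy
\begin{equation}
|u_{s}(\hat{x})-u_{l}(\hat{x})|\leq\mu d_{ls}.\label{eq:allpairs}
\end{equation}
If $l$ was an anchor when $s$ arrived, this is Proposition \ref{prop:select}(ii). Among the earlier sightings $l$ of one landmark, $u_{s}-u_{l}-\mu d_{ls}$ is largest at the first anchor, and $u_{l}-u_{s}-\mu d_{ls}$ is largest at the second. This proves \eqref{eq:allpairs}.

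Define $\hat{D}(t')$ for $t'\in[0,t]$ by the formula in \eqref{eq:observer}, with the minimum over all sightings up to time $t$. This is McShane's extension formula \cite{mcshane}. At $t'=t$ the minimum is attained at a first anchor, so the value agrees with \eqref{eq:observer}. The function $\hat{D}$ is $\mu\ev$-Lipschitz, and \eqref{eq:allpairs} gives $|u_{s}(\hat{x})-\hat{D}(\bar{t}_{s})|\leq\mu\ey$. Undoing the rounding,
\[
|\hat{x}_{i_{s}}-\zeta_{s}-\hat{D}(t_{s})|\leq(\mu+\eta+\mu\eta)\ey\leq\lambda\ey,
\]
where $\lambda=(2k-1)(1+\eta)^{10}$.

As in \eqref{eq:drift}, the map $\hat{\p}$, the trajectory $\hat{D}+q-A\hat{b}$, and the bias $\hat{b}$ thus reproduce all measurements with noise bounds $\lambda\ey$ and $\lambda\ev$. Also, $\|\hat{b}-b_{V}\|_{\infty}\leq2B\leq(1+\lambda)B$. Subtracting the true scenario and dividing by $1+\lambda$ gives a null scenario. Hence
\[
\hat{\theta}(t)-\theta(t)\in(1+\lambda)\mathcal{K}(t).
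\]
Since $(1+\eta)^{10}\leq1+13\eta$ for $\eta\leq1/20$, one has $1+\lambda\leq2k+26k\eta\leq\kappa$. This proves 1).

A member of $S$ is described by the five integers $i_{e}$, $j_{e}$, $h_{e}$, $\log_{1+\eta}W_{e}$, and $\bar{z}_{e}/(\eta W_{e})$. The anchors of one selector need $O(n)$ integers. Proposition \ref{prop:size} now gives 2). On a mission of size $\Lambda$, all these integers are $O(\Lambda^{2})$ in absolute value. This gives the first bound in 3).

For the second bound, encode each group of Proposition \ref{prop:size} separately. Its exceptional members and its sets $X_{W}$, with their classes, take $O(n^{1+1/(2k)}\log\Lambda)$ bits. The remaining members of class $W$ form $O(1)$ graphs of girth at least $2k+2$ on $2|X_{W}|$ vertices. By the Morris--Saxton theorem, these graphs take
\[
\sum_{W}O(|X_{W}|^{1+1/k})=O(n^{1+1/k})
\]
bits in total. It remains to encode their values $\bar{z}_{e}$. Take a solution of \eqref{eq:core} that vanishes at one vertex of each connected component of the graph that $S$ forms on $\{1,\ldots,n\}$. Its coordinates are $O(n\Lambda^{2})$. Store it to accuracy $\ey$, using $O(n\log\Lambda)$ bits. Since $W_{e}\geq2\ey$, this determines each $\bar{z}_{e}$ to within $2W_{e}$. Only $O(1/\eta)$ values remain possible, so $O(1)$ further bits per member suffice.
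\end{proof}

Algorithm \ref{alg} lists the steps of the observer.

\begin{algorithm}
\caption{\label{alg}$\kappa$-optimal nonlinear observer for SLAM}
\textbf{Initialization}:
\begin{enumerate}
\item[1:] Set the parameters \eqref{eq:param} and the grid $\mathcal{G}$.
\item[2:] Create an empty selector for each $\hat{b}\in\mathcal{G}$ and each coordinate.
\end{enumerate}
\textbf{At each sighting}, for every selector that has not stopped:
\begin{enumerate}
\item[3:] Compute $\bar{\zeta}_{s}$ and $\bar{t}_{s}$ from \eqref{eq:zeta}.
\item[4:] For each anchor, process \eqref{eq:feed} by S1--S3.
\item[5:] Update the two anchors of landmark $i_{s}$.
\end{enumerate}
\textbf{At any time}:
\begin{enumerate}
\item[6:] Return the estimate \eqref{eq:observer}.
\end{enumerate}
\end{algorithm}

\section{Limits of Guaranteed Performance\label{sec:limits}}

The lower bound rests on loop closure. An observer with too little memory forgets which parts of a loop were measured accurately, and then cannot decide where the closing discrepancy belongs. The use of high-girth graphs follows \cite{thorup}, and the use of the Borsuk--Ulam theorem against continuous encodings follows \cite{devore}. The sharp constant comes from closing one loop through many copies of the graph.

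\begin{thm}\label{thm:lower}
Consider the problem of Section \ref{sec:problem}. Let $J\geq2$ and $\tau\geq1$ be integers, let $n\geq2J$, and put
\[
w=2\ey+\tau\ev,\qquad\beta=\Big(1-\frac{1}{J}\Big)\frac{w}{w+2\ey}.
\]
Every $\kappa$-optimal observer has $\kappa\geq2\beta$. Suppose further that it is digital with $d$ bits, or continuous of order $d$, and that $d<\gamma_{k}(\lfloor n/J\rfloor)$ for some $k\geq1$. Then
\[
\kappa\geq(2k+2)\beta.
\]
For fixed $J,\tau,k$ and large $n$, it suffices that \eqref{eq:opt} holds on missions of size $n^{3}$.
\end{thm}
\begin{proof}
Let $R(t)=R_{3}(2\pi t)R_{1}(4\pi t)$, where $R_{a}$ is the rotation about axis $a$. The two factors oscillate at different frequencies, and their means are the projections onto two orthogonal axes. Thus $R$ integrates to zero over every interval of integer length, and the bias contributes no displacement over such an interval. Suppose landmarks $u$ and $v$ have been sighted an integer time $h\geq0$ apart. Then every null scenario has $\|\p_{v}-\p_{u}\|_{\infty}\leq2\ey+h\ev$, so \eqref{eq:opt} implies
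\begin{equation}
\|(\hat{\p}_{v}-\hat{\p}_{u})-(\p_{v}-\p_{u})\|_{\infty}\leq\kappa(2\ey+h\ev).\label{eq:local}
\end{equation}

\emph{The survey.} Put $g=2k+2$. Let $G$ be a graph of girth at least $g$ with $\lfloor n/J\rfloor$ vertices and $m=\gamma_{k}(\lfloor n/J\rfloor)$ edges. Place $J$ disjoint copies $G_{1},\ldots,G_{J}$ on the landmark labels. Set
\[
\bar{\tau}=(g-1)w/\ev>\tau,\qquad T=(2Jgw+2\ey)/\ev.
\]
The copies are surveyed in turn. Each edge $e=(u,v)$ receives a time slot of length $2T+\bar{\tau}$. Landmark $u$ is sighted at time $T$ within the slot, and $v$ is sighted after a further delay $\tau_{e}\in[\tau,\bar{\tau}]$. Throughout the survey, $V_{m}=0$ and $y_{s}=0$.

Fix the state of the observer before $G_{a}$. Its state after $G_{a}$ is a function of the delay vector in $[\tau,\bar{\tau}]^{m}$. We claim that two delay vectors give the same state while some edge $e_{a}=(u_{a},v_{a})$ has delay $\tau$ in one and $\bar{\tau}$ in the other. For a digital observer, two of the $2^{m}$ corners of the cube give the same state. For a continuous observer, the boundary of the cube is a sphere of dimension $m-1\geq d$. The Borsuk--Ulam theorem gives two antipodal points with the same image, and they lie on opposite faces.

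Apply this claim successively for $a=1,\ldots,J$. Every choice of one of the two vectors for each copy leads to the same state at the end of the survey.

\emph{The loop closure.} Append $J$ views at intervals $T$, still with $V_{m}=0$. View $a$ sights $v_{a}$ and $u_{a+1}$ simultaneously, where $u_{J+1}=u_{1}$. All these measurements are zero, except that the sighting of $v_{J}$ has $Ry_{s}=\Delta\mathbf{e}_{1}$, where
\[
\Delta=((J-1)(g-1)-1)w.
\]
For $j=1,\ldots,J$, mission $j$ uses the delay vector with $\tau_{e_{j}}=\tau$ on $G_{j}$. On each other copy $G_{a}$ it uses the vector with $\tau_{e_{a}}=\bar{\tau}$. All $J$ missions end with the same estimate.

\emph{The scenarios.} We check that the measurements of mission $j$ are admissible. Take $b_{V}=0$ and $\p_{v}=x(v)\mathbf{e}_{1}$, where
\[
x(v)=\begin{cases}
o_{a}+w\min\{{\rm dist}_{a}(v),g-1\}, & v\in G_{a},\ a\neq j,\\
o_{j}-w\,\mathbf{1}_{\{v=v_{j}\}}, & v\in G_{j}.
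\end{cases}
\]
Here ${\rm dist}_{a}$ is the graph distance from $u_{a}$ in $G_{a}-e_{a}$, and unused landmarks are placed at the origin. The girth condition gives $x(v_{a})-x(u_{a})=(g-1)w$ for $a\neq j$. Choose the offsets $o_{a}$ so that $x(u_{1})=0$ and $x(u_{a+1})=x(v_{a})$ for $a<J$. Then $x(v_{J})=\Delta$ and $|x|\leq Jgw$.

For every surveyed edge $e=(u,v)$, the number
\[
\alpha=\frac{x(v)-x(u)}{2\ey+\tau_{e}\ev}
\]
lies in $[-1,1]$. At its two sightings, place the vehicle at $(x(u)+\alpha\ey)\mathbf{e}_{1}$ and $(x(v)-\alpha\ey)\mathbf{e}_{1}$. At closing view $a$, place it at $\p_{u_{a+1}}$. Linear interpolation has speed at most $\ev$, by the choice of $T$. With $n_{V}=-V$, this is a scenario that produces the stated measurements.

\emph{The error.} Let $\hat{x}$ be the first coordinate of the common final map. Applied in mission $j$, \eqref{eq:local} gives
\[
\hat{x}(v_{j})-\hat{x}(u_{j})\leq(\kappa-1)w.
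\]
Applied to the closing views, it gives
\[
\sum_{a=1}^{J}(\hat{x}(u_{a+1})-\hat{x}(v_{a}))\leq-\Delta+2J\kappa\ey.
\]
The left sides of these $J+1$ inequalities sum to zero. Hence
\[
J\kappa(w+2\ey)\geq\Delta+Jw=(J-1)gw,
\]
that is, $\kappa\geq g\beta$.

For the first assertion, take $g=2$, let $G$ be a single edge, and make every delay $\tau$. The same scenarios are admissible because $(g-1)w=w$. They produce identical inputs, so no assumption on memory is needed. Finally, for fixed $J,\tau,k$, all the missions have duration $O(n^{2})$ and bounded measurements.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the main result.

\begin{cor}[Memory law]\label{cor:main}
Let the attitude be known, and let Assumption \ref{as:noise} hold with fixed $\ey,\ev,B$.
\begin{enumerate}
\item[1)] For fixed $\kappa<2$ and large $n$, no $\kappa$-optimal observer exists.
\item[2)] For fixed $k\geq1$ and $\kappa\in(2k,2k+2)$, there are $c,C>0$ such that, for large $n$,
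\[
c\,\gamma_{k}(n)\leq\mathcal{M}(n,\kappa)\leq C\min\{\gamma_{k}(n)\log n,\,n^{1+\frac{1}{k}}\}.
\]
Thus $\mathcal{M}(n,\kappa)=\Theta(n^{1+1/k})$ for $k=1,2,3,5$, and for every other $k$ for which the girth conjecture holds. Continuous $\kappa$-optimal observers have order at least $c\,\gamma_{k}(n)$.
\item[3)] A continuous $\kappa$-optimal observer of order $O(n)$ has $\kappa=\Omega(\log n)$.
\end{enumerate}
\end{cor}
\begin{proof}
One has $\beta\to1$ as $J,\tau\to\infty$. This proves 1). For 2), fix $J$ and $\tau$ with $(2k+2)\beta>\kappa$, and note that $\gamma_{k}(\lfloor n/J\rfloor)\geq\gamma_{k}(n)/(8J^{2})$ by \eqref{eq:girth}. The upper bound is Theorem \ref{thm:upper} with $\Lambda=n^{3}$. For 3), take $J=2$ and $\tau=1$, so that $\beta\geq1/4$. By \eqref{eq:girth}, $\gamma_{k}(\lfloor n/2\rfloor)$ exceeds the order of the observer for some $k=\Omega(\log n)$.
\end{proof}

Part 3) covers every continuous adaptation of the observers of \cite{mahony,zlotnik,hashim} to intermittent sightings that keeps $O(n)$ states, whatever its gains and performance functions. It does not concern their convergence without noise.

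Unlimited memory does not rescue linear filters. Call an observer \emph{linear} if, for each attitude history and schedule, its estimate is an affine function of $V_{m}$ and the $y_{s}$. With known attitude, this includes Kalman filters and least-squares smoothers whose weights do not depend on the measured values. The proof below is a trace argument for projections on the edge space of a graph. Such projections are studied in \cite{dilworth}.

\begin{thm}\label{thm:linear}
For the problem of Section \ref{sec:problem}, every linear $\kappa$-optimal observer has $\kappa=\Omega(\log n)$.
\end{thm}
\begin{proof}
By \eqref{eq:girth}, for large $n$ there is a graph $G$ with $n$ vertices, $m\geq2n$ edges, and girth $g=\Omega(\log n)$. Orient its edges, and put $(\nabla x)_{e}=x_{v}-x_{u}$ for $e=(u,v)$. Let $R=\mathbf{I}_{3}$ and $V_{m}=0$. At intervals $T$, sight the two ends of each edge simultaneously, with measurements $0$ and $z_{e}\mathbf{e}_{1}$.

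The first coordinates of the estimated edge differences have the form $c_{T}+\Pi_{T}z$, where the range of $\Pi_{T}$ lies in that of $\nabla$. The map $\p_{v}=x_{v}\mathbf{e}_{1}$ is admissible whenever $\|z-\nabla x\|_{\infty}\leq2\ey$ and $T\ev\geq2\|x\|_{\infty}+2\ey$. Inequality \eqref{eq:local} with $h=0$ holds for any attitude. Applying it to $(z,x)$ and $(-z,-x)$ gives
\[
\|\Pi_{T}z-\nabla x\|_{\infty}\leq2\kappa\ey.
\]
The case $x=0$ shows that the induced maximum norm of $\Pi_{T}$ is at most $\kappa$. Let $\Pi$ be a limit point of $\Pi_{T}$ as $T\to\infty$. Taking $z=\nabla x$ and scaling $x$ shows that $\Pi\nabla=\nabla$. Hence $\Pi$ is a projection of trace at most $n-1$, and some edge $e=(u,v)$ has $\Pi_{ee}<1/2$.

Let $x_{a}=\min\{{\rm dist}_{G-e}(u,a),g-1\}$. Obtain $z$ from $\nabla x$ by setting its entry at $e$ to zero. Then $\|z\|_{\infty}\leq1$, so
\[
\kappa\geq(\Pi z)_{e}=(g-1)(1-\Pi_{ee})>(g-1)/2.\qedhere
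\]
\end{proof}

\begin{rem}
Suppose the noise is bounded in the Euclidean norm instead. The boundaries \eqref{eq:xi} then shrink by a factor of at most $\sqrt{3}$, so the observer \eqref{eq:observer} is $\sqrt{3}\kappa$-optimal. Theorems \ref{thm:lower} and \ref{thm:linear} hold unchanged, because their scenarios use noise along one inertial axis.
\end{rem}

\begin{rem}
Suppose the observer is given an attitude $\hat{R}\in\mathbb{SO}(3)$ within $\varepsilon_{R}$ of $R$ in operator norm. The data then satisfy Assumption \ref{as:noise} for $\hat{R}$, with $\ey$ increased by $\varepsilon_{R}\sup\|y_{s}\|$ and $\ev$ increased by $\varepsilon_{R}\sup\|V_{m}-b_{V}\|$. If such enlarged bounds are known, Theorem \ref{thm:upper} applies relative to the boundaries they define. The sharp thresholds of Corollary \ref{cor:main} are claimed only for exact attitude and componentwise bounds.
\end{rem}

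\section{Conclusion\label{sec:concl}}

For SLAM with known attitude, bounded velocity bias, and componentwise bounded noise, the memory needed for guaranteed performance has been identified with an extremal function of graph theory. On missions of polynomial size, a fixed factor $\kappa\in(2k,2k+2)$ costs $\gamma_{k}(n)$ bits up to a logarithm, and up to a constant wherever the girth conjecture holds. Neither linear filters nor continuous observers of linear order achieve a factor independent of the map size.

The results are worst-case over sighting schedules, and particular environments may be easier. The constants in the upper bound are large and have not been optimized. The exact memory at even integer values of $\kappa$ is left open. The proposed observer switches, so it also remains open whether a continuous observer can attain order $O(\gamma_{k}(n))$.

\begin{thebibliography}{99}

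\bibitem{mahony} R. Mahony and T. Hamel, ``A geometric nonlinear observer for simultaneous localisation and mapping,'' in \emph{Proc. IEEE CDC}, 2017.

\bibitem{zlotnik} D. E. Zlotnik and J. R. Forbes, ``Gradient-based observer for simultaneous localization and mapping,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 12, 2018.

\bibitem{hashim} H. A. Hashim and A. E. E. Eltoukhy, ``Landmark and IMU data fusion: Systematic convergence geometric nonlinear observer for SLAM and velocity bias,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol. 23, no. 4, pp. 3292--3301, 2022.

\bibitem{bech} C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol. 53, no. 9, 2008.

\bibitem{frese} U. Frese, ``A discussion of simultaneous localization and mapping,'' \emph{Autonomous Robots}, vol. 20, 2006.

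\bibitem{dimarco} M. Di Marco, A. Garulli, A. Giannitrapani, and A. Vicino, ``A set theoretic approach to dynamic robot localization and mapping,'' \emph{Autonomous Robots}, vol. 16, 2004.

\bibitem{jaulin} L. Jaulin, ``A nonlinear set membership approach for the localization and map building of underwater robots,'' \emph{IEEE Trans. Robot.}, vol. 25, no. 1, 2009.

\bibitem{zeng} G. Zeng, Y. Gao, Y. Shen, L. Chen, H. Li, G. Shi, and J. Wu, ``Provably guaranteed polytopic uncertainty quantification for SLAM,'' arXiv:2605.28172, 2026.

\bibitem{trisovic} J. Trisovic, A. Didier, S. Muntwiler, and M. N. Zeilinger, ``Moving horizon estimation for simultaneous localization and mapping with robust estimation error bounds,'' arXiv:2411.13310, 2024.

\bibitem{milanese} M. Milanese and A. Vicino, ``Optimal estimation theory for dynamic systems with set membership uncertainty: An overview,'' \emph{Automatica}, vol. 27, no. 6, 1991.

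\bibitem{woodruff} D. P. Woodruff and T. Yasuda, ``High-dimensional geometric streaming in polynomial space,'' arXiv:2204.03790, 2022.

\bibitem{althofer} I. Alth\"ofer, G. Das, D. Dobkin, D. Joseph, and J. Soares, ``On sparse spanners of weighted graphs,'' \emph{Discrete Comput. Geom.}, vol. 9, 1993.

\bibitem{thorup} M. Thorup and U. Zwick, ``Approximate distance oracles,'' \emph{J. ACM}, vol. 52, no. 1, 2005.

\bibitem{jin} C. Jin, M. Kapralov, S. Mahabadi, and A. Vakilian, ``Streaming algorithms for connectivity augmentation,'' arXiv:2402.10806, 2024.

\bibitem{harbuzova} A. Harbuzova, C. Jin, V. Vassilevska Williams, and Z. Xu, ``Improved roundtrip spanners, emulators, and directed girth approximation,'' arXiv:2310.20473, 2023.

\bibitem{wenger} R. Wenger, ``Extremal graphs with no $C^{4}$'s, $C^{6}$'s, or $C^{10}$'s,'' \emph{J. Combin. Theory Ser. B}, vol. 52, 1991.

\bibitem{morris} R. Morris and D. Saxton, ``The number of $C_{2\ell}$-free graphs,'' \emph{Adv. Math.}, vol. 298, 2016.

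\bibitem{miller} G. L. Miller, R. Peng, A. Vladu, and S. C. Xu, ``Improved parallel algorithms for spanners and hopsets,'' in \emph{Proc. ACM SPAA}, 2015.

\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, 1934.

\bibitem{devore} R. A. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol. 63, 1989.

\bibitem{dilworth} S. J. Dilworth, D. Kutzarova, and M. I. Ostrovskii, ``Lipschitz-free spaces on finite metric spaces,'' \emph{Canad. J. Math.}, vol. 72, 2020.

\end{thebibliography}

\end{document}
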